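# Realizing the Lower Envelope of Monotone Scalar Sensors Within a Factor of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao's lower-envelope rule selects the sensor with the least error at the true value of the feature. Since that value is unknown, the rule cannot be executed. We determine how closely a function of the sensor outputs can approach it, for a uniformly distributed scalar feature and stochastically monotone sensors. For the cost $|x-y|^p$ with $p\ge2$, an explicit fuser comes within a factor $(C\kappa)^p$ of the envelope, where $\kappa=\min\{N,\,pm+1/\beta\}$. Here the $N$ sensors form conditionally independent groups of size at most $m$, and their median responses have slope at least $\beta$. The factor is optimal up to the absolute constant $C$. For independent median-unbiased sensors it does not depend on $N$. Without monotonicity, no finite factor is possible.

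For independent monotone sensors whose central quantiles have slope at least $\beta$, a second fuser attains the mean squared error of input-dependent inverse-variance weighting within a factor $C/\beta^2$. For quadratic cost and outputs in $[0,1]$, both fusers can be trained in polynomial time from $l$ examples. Training adds $O(\ln(2N)/l)$ and $O(N\ln l/l)$ to the respective benchmarks. No smoothness of the sensor distributions is assumed.

## 1 Introduction

Consider sensors $S_1,\dots,S_N$ that measure a scalar feature $X$ and return real outputs $Y=(Y^{(1)},\dots,Y^{(N)})$. We take $X$ uniform on $[0,1]$; other distributions are discussed at the end of Section 4. Write $P_x$ and $E_x$ for probability and expectation given $X=x$, and fix $p\ge2$. The *expected error* of a fuser $f$ and the *error regression* of $S_i$ are

$$I(f)=E|f(Y)-X|^p,\qquad \mathcal E(x,S_i)=E_x|Y^{(i)}-x|^p .$$

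Different sensors are often accurate in different parts of the feature space. To exploit this, Rao [7] proposed the rule

$$f_{LE}=Y^{(i_{LE}(X))},\qquad i_{LE}(x)=\arg\min_i\mathcal E(x,S_i).$$

Its error is the integral of the lower envelope, $I(f_{LE})=\int_0^1\min_i\mathcal E(x,S_i)\,dx$, which can be far below the error of the best sensor.

However, the selected index depends on $X$, the quantity being measured. Thus $f_{LE}$ is an oracle, even when all distributions are known. We reserve the word *fuser* for a function of $Y$, and ask how much of the oracle's performance a fuser can achieve. The answer involves three properties.

- The system is *monotone* if $P_x(Y^{(i)}>y)$ is nondecreasing in $x$ for all $i$ and $y$. This allows additive noise, saturation, quantization and random stuck-at faults. Example 2.1 of [7] is monotone.
- It has *group size* $m$ if the sensors split into fixed groups of at most $m$ that are independent given $X$. Dependence inside a group is arbitrary. When $m=1$ we call the sensors *independent*.
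- It has *median gain* $\beta\in[0,1]$ if there are conditional medians $\mu_i(x)$ of $Y^{(i)}$ with $\mu_i(t)-\mu_i(x)\ge\beta(t-x)$ for $x<t$. Median-unbiased sensors, for which $\mu_i(x)=x$, have $\beta=1$.

Every monotone system has group size $N$ and median gain $0$. Put

$$\kappa=\min\{N,\ pm+1/\beta\}.$$

We construct a fuser that uses only the function $i_{LE}$ and satisfies $I(f)\le(C\kappa)^pI(f_{LE})$ on monotone systems. We show that no fuser improves the order of $\kappa$. In particular, for any number of independent, monotone, median-unbiased sensors, the lower envelope is attainable within a factor depending only on $p$.

For quadratic cost we then treat a stronger oracle, which uses $X$ to remove all systematic errors and to choose optimal linear weights. Under independence and a stronger gain condition, it too is matched within a factor independent of $N$. Finally, we train both fusers from a sample when the outputs are bounded. This answers, for monotone scalar systems, the questions of finite-sample performance and computational complexity raised in [7].

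Earlier guarantees for generic sensors compare a fuser with the single best sensor [8]. Projective fusers for function estimators [9] select by an observed argument, so the present difficulty does not arise. Guarantees relative to the best estimator at each parameter value are known for structured families, such as affine estimators of a Gaussian mean [1]. For scalar Gaussian observations with unknown variances, the inverse-variance error can be out of reach by polynomial factors [2]; see [3, 5] for near-optimal rates. Our information is different: the variance functions are known or learned, but their argument is unknown.

Integrating a residual over hypothetical inputs is the idea behind Wedderburn's quasi-likelihood [11]. Combining rules tuned to individual parameter values also appears in clairvoyant fusion for detection [10]. Averaging over $X$ to discount accuracy at isolated points goes back to Le Cam's work on superefficiency [6], and analyzing an estimator by tests at successive scales is classical [4]. To our knowledge, the comparisons with the two oracles are new.

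Section 2 treats projective fusers and the optimality of the factor. Section 3 treats linear fusers and metafusers, and Section 4 gives the sample-based versions. The letters $c,C$ denote positive absolute constants, which we do not optimize.

## 2 Realizable Projective Fusers

For each hypothetical input $t$, we ask the sensor assigned to $t$ whether the input lies above or below $t$. We then accumulate the answers.

**Definition 2.1** A *residual* is a measurable family $h_t(y)$, $t\in[0,1]$, bounded in $t$ for each $y$. Its fuser $f_h(y)$ is the smallest maximizer over $z\in[0,1]$ of

$$\int_0^z\operatorname{sgn}(h_t(y))\,|h_t(y)|^{1/2}\,dt .$$

For a measurable $J:[0,1]\to\{1,\dots,N\}$, we write $f_J$ for the fuser of $h_t(y)=y^{(J(t))}-t$. $\square$

**Example 2.1:** Two independent sensors each output $X$ with probability $2/3$. Otherwise they stick at $1/4$ and $3/4$, respectively. They are monotone and median-unbiased, and $I(f_{LE})=1/144$. Both stick with probability $1/9$, so every fuser has $I(f)\ge1/108$ (here $p=2$). Some loss against the envelope is therefore unavoidable. $\square$

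**Example 2.2:** Let $Z_1,Z_2$ be independent standard Gaussians, independent of $X$, and let

$$Y^{(1)}=X+(X-\tfrac12)_+Z_1,\qquad Y^{(2)}=X+(\tfrac12-X)_+Z_2 .$$

These sensors are independent and unbiased, with Lipschitz standard deviations, and $I(f_{LE})=0$. Under each of the events $X<1/2$ and $X>1/2$, the output has positive density on $(0,\frac12)\times(\frac12,1)$. On that square the posterior gives positive mass to both $y^{(1)}$ and $y^{(2)}$, so $\inf_fI(f)>0$. Without monotonicity, no finite factor is possible. $\square$

Our bounds use a quantity that measures answers pointing the wrong way.

**Definition 2.2** Let $\underline h_t\le h_t\le\overline h_t$ be measurable, with $\underline h_t(Y)$ and $\overline h_t(Y)$ stochastically nondecreasing in $X$. Put $W_t=\overline h_t(Y)$ if $X<t$, and $W_t=-\underline h_t(Y)$ otherwise. The *crossing risk* at $t$ is

$$H(t)=E\,(2W_t-|t-X|)_+^{p-1}.$$

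When $\underline h_t=\overline h_t=y^{(i)}-t$, we denote it by $H(t,S_i)$. $\square$

The expectation is over both $X$ and $Y$. For a monotone sensor, replacing its output distribution at $t\pm v$ by that at $t$ can only increase this expectation. Hence

$$H(t,S_i)\le E_t\int_0^\infty(2|Y^{(i)}-t|-v)_+^{p-1}dv=\frac{2^p}{p}\,\mathcal E(t,S_i).\tag{1}$$

**Theorem 2.1** *For a monotone system with group size $m$ and median gain $\beta$, and every measurable $J$,*

$$I(f_J)\le(C\kappa)^p\int_0^1H(t,S_{J(t)})\,dt .$$

*In particular, $J=i_{LE}$ gives $I(f_J)\le(2C\kappa)^pI(f_{LE})$.*

### 2.1 Reduction to One Scale

This subsection applies to any residual as in Definition 2.2. We bound only the overshoot $(f_h-X)_+$. The undershoot is handled by the mirror-image argument, since we use only that $f_h$ is a maximizer.

Let $\Psi(s)=\sqrt s$ for $s\ge1$ and $\Psi(s)=0$ otherwise. For $v\ge0$ and $\lambda>0$, define

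$$\phi(t,v,\lambda)=E_{t-v}\Psi(\overline h_t(Y)/\lambda)+E_{t+v}\Psi(-\underline h_t(Y)/\lambda),$$

where a term is zero if its input is outside $[0,1]$. This function is nonincreasing in $v$ and in $\lambda$.

For an input $x$ and $R\in\{\frac12,\frac14,\dots\}$, put

$$A_R=\{R<f_h(Y)-x\le2R\},\qquad B=[x+R/2,\,x+R],\qquad K=[x,x+2R]\cap[0,1].$$

The event $A_R$ is empty unless $x+R<1$, so we assume this when bounding its probability. For $0<\theta\le1$, let

$$T_{x,R}(\theta)=\frac1R\int_K\phi\big(t,\ \theta(t-x)/2,\ \theta R\big)\,dt .$$

This is nonincreasing in $\theta$. We omit the subscripts when $x$ and $R$ are fixed.

**Lemma 2.1** *Suppose $P_x(A_R)\le\sum_n\gamma_nT_{x,R}(\theta_n)$ for all $x,R$, where $\gamma_n\ge0$ and $\theta_n\in(0,1]$ do not depend on $x,R$. Then*

$$E(f_h-X)_+^p\le7\cdot2^p\sum_n\gamma_n\theta_n^{-p}\int_0^1H(t)\,dt .$$

**Proof:** Exchange the integrals and substitute $v=\theta(t-x)/2$. Since $X$ is uniform,

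$$\int_0^1T_{x,R}(\theta)\,dx\le\frac2{\theta R}\int_0^1E\Big[\Psi\Big(\frac{W_t}{\theta R}\Big);\ |t-X|\le\theta R\Big]dt .$$

Multiply by $R^p$ and sum over dyadic $R$. Only scales with $|t-X|\le\theta R\le W_t$ contribute. As $p\ge2$, their sum inside the expectation is at most

$$\frac2\theta\cdot\frac{(W_t/\theta)^{p-1}}{1-2^{-1/2}}\,\mathbf 1\{|t-X|\le W_t\}\le7\theta^{-p}(2W_t-|t-X|)_+^{p-1}.$$

Finally, $E(f_h-X)_+^p\le\sum_R(2R)^p\int_0^1P_x(A_R)\,dx$. $\square$

We use three further facts. First, by maximality, the integral in Definition 2.1 from $x$ to $f_h$ is nonnegative. Therefore, on $A_R$,

$$\int_x^{x+R}\sqrt{|h_t(Y)|}\,dt\le2\int_K\sqrt{h_t(Y)_+}\,dt .\tag{2}$$

Second, $\sqrt{s_+}\le1+\Psi(s)$ and $|K|\le2R$. For any measurable $g$, it follows that

$$\int_K\sqrt{g_+}\ge3R\sqrt\lambda\quad\Longrightarrow\quad\frac1R\int_K\Psi(g/\lambda)\ge1 .\tag{3}$$

Third, if $Z$ is a sum of independent variables with values in $[0,b]$, the Chernoff bound gives

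$$P(Z\le EZ/2)\le e^{-EZ/(8b)}.\tag{4}$$

### 2.2 Upper Bound

An interval is divided either among a few sensors or among many. In the first case the residual cannot be small throughout the interval. In the second case it can, but only if many independent groups fail together.

**Proof of Theorem 2.1:** Fix $x,R$, and put

$$V(\theta)=\frac1R\int_K\Psi\big(h_t(Y)/(\theta R)\big)\,dt .$$

Monotonicity of $\phi$ gives $E_xV(\theta)\le T(\theta)$. By (2) and (3), on $A_R$,

$$\int_x^{x+R}\sqrt{|h_t(Y)|}\,dt\ge6R\sqrt{\theta R}\quad\Longrightarrow\quad V(\theta)\ge1 .\tag{5}$$

Also, for every measurable set $D$ and real $y$,

$$\int_D\sqrt{|y-t|}\,dt\ge\tfrac13|D|^{3/2},\tag{6}$$

because an interval centered at $y$ minimizes the integral.

*The bound in terms of $N$.* The map $J$ divides $[x,x+R]$ into at most $N$ sets. By (6) and convexity, the integral in (5) is always at least $R^{3/2}/(3\sqrt N)$. Hence $P_x(A_R)\le T(1/(324N))$, and Lemma 2.1 gives the factor $(CN)^p$.

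*The bound in terms of $m$ and $\beta$.* Let $\beta>0$, and define

$$D=\{t\in B:\ \mu_{J(t)}(x)\le t-\beta R/8\}.$$

Suppose first that $|D|<R/4$, and take $\theta=\beta/8$. For $t\in B\setminus D$, the input $t-\theta(t-x)/2$ is at least $x+R/4$. The median of $S_{J(t)}$ there exceeds $t-\beta R/8+\beta R/4=t+\theta R$. Thus the integrand of $T(\theta)$ is at least $1/2$ on $B\setminus D$, and

$$P_x(A_R)\le1\le8\,T(\beta/8).$$

Now suppose $|D|\ge R/4$, and put $a_i=|D\cap J^{-1}(i)|$. Choose a weighted median $a>0$ of these numbers, so that

$$\sum_{a_i\ge a}a_i\ge R/8,\qquad\sum_{a_i\le a}a_i\ge R/8 .$$

Let $k=R/a$. Applying (6) to the sets with $a_i\ge a$ shows that the integral in (5) is always at least $(R/24)\sqrt{R/k}$. For the sets with $a_i\le a$, define

$$Z=\sum_{a_i\le a}a_i\,\mathbf 1\{Y^{(i)}\le\mu_i(x)\},\qquad E_xZ\ge R/16 .$$

If $Z\ge R/64$, the definition of $D$ shows that the same integral is at least $(R/64)\sqrt{\beta R/8}$. So (5) gives

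$$\mathbf 1_{A_R}\le V(c\beta)+\mathbf 1\{Z<R/64\}\,V(c/k).$$

The integrand of $V(c/k)$ at $t$ depends only on $S_{J(t)}$. Delete that sensor's group from $Z$ to obtain $Z_t\le Z$, which is independent of the integrand. Each group contributes at most $ma$ to $Z$. If $k\ge32m$, then $E_xZ_t\ge R/32$, and (4) gives $P_x(Z_t<R/64)\le e^{-k/(256m)}$. For $k<32m$, twice this bound exceeds one. In all cases,

$$P_x(A_R)\le T(c\beta)+2e^{-k/(256m)}\,T(c/k).$$

Round $k/m$ up to an integer. Whatever the size of $D$, we obtain

$$P_x(A_R)\le8\,T(c\beta)+2\sum_{n\ge1}e^{-(n-1)/256}\,T\big(c/(nm)\big).$$

Since $\sum_nn^pe^{-(n-1)/256}\le(Cp)^p$, Lemma 2.1 gives the factor $C^p(pm+1/\beta)^p$. The last assertion of the theorem follows from (1). $\square$

### 2.3 Optimality

**Theorem 2.2** *For all $N,m\ge1$, $\beta\in[0,1]$ and $p\ge2$, there is a monotone system of at most $N$ sensors, with group size $m$ and median gain $\beta$, on which every fuser satisfies*

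$$I(f)\ge(\kappa/48)^p\,I(f_{LE})\quad\text{and}\quad I(f)>0 .$$

**Proof:** We give two systems of $n$ sensors. An estimate independent of $X$ has error at least $2^{-p}/(p+1)\ge4^{-p}$.

First let $n=\min\{N,\lfloor p\rfloor m\}$, and form at most $p$ groups of size at most $m$. Each group sticks with probability $1/3$, independently of $X$ and of the other groups. Sensor $S_i$ outputs $(i-\frac12)/n$ if its group sticks, and $X$ otherwise. The system is monotone and median-unbiased. All groups stick with probability at least $3^{-p}$, so $I(f)\ge12^{-p}$.

Next let $n=\min\{N,\lfloor1/\beta\rfloor\}$, with $n=N$ if $\beta=0$. Let $Y^{(i)}=(i-1+\eta_i)/n$. Independently for each $i$, set $\eta_i=X$ with probability $1/(2n)$, and otherwise let $\eta_i$ be a fair bit. The system is monotone, and the medians $(i-1+x)/n$ have slope at least $\beta$. With probability at least $1/2$ all the $\eta_i$ are bits, so again $I(f)\ge12^{-p}$.

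In both systems, $S_i$ errs by at most $1/n$ when $X\in[(i-1)/n,i/n]$. Hence $I(f_{LE})\le n^{-p}$. One of the two values of $n$ is at least $\kappa/4$. $\square$

## 3 Comparison With Other Fusers

In this section $p=2$. The sensors are independent and monotone, with finite second moments at every input.

### 3.1 Linear Fusers

Let $\sigma_i^2(x)=\operatorname{Var}_x Y^{(i)}$, and define

$$\rho(x)=\Big(\sum_i\sigma_i^{-2}(x)\Big)^{-1},\qquad I_V=\int_0^1\rho(x)\,dx,$$

with $\rho(x)=0$ if some variance vanishes. Consider any rule of the form

$$b(X)+\sum_i\alpha_i(X)Y^{(i)},\qquad\sum_i\alpha_i(X)=1 .$$

Its error at $x$ is at least $\sum_i\alpha_i^2(x)\sigma_i^2(x)\ge\rho(x)$, and the best such rule has expected error $I_V$. This class contains every sensor, the oracle $f_{LE}$, and all linear fusers whose coefficients sum to one. It also contains the metafusers of [7] built from these. For identically distributed unbiased sensors, $I_V=I(f_{LE})/N$.

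**Example 3.1:** Let each sensor output $X$ with probability $1/(2N)$, and a fair bit otherwise. The sensors are median-unbiased and $I_V\le1/(4N)$. Yet every fuser has error at least $1/24$. Median gain is therefore not enough to attain $I_V$. $\square$

**Definition 3.1** Let $Q_i(x,u)$ be the $u$-quantile of $Y^{(i)}$ given $X=x$. The system has *central gain* $\beta\in(0,1]$ if

$$Q_i(t,u)-Q_i(x,u)\ge\beta(t-x)\quad\text{for all } i,\ x<t,\ u\in[\tfrac14,\tfrac34].\qquad\square$$

The other quantiles need only be nondecreasing, and all quantiles may jump.

### 3.2 Metafusers

Let $w(t)$ be a probability vector and $b(t)\in\mathbb R^N$, both measurable and bounded in $t$. For a set $G$ of consecutive indices, possibly empty, put

$$h_{t,G}(y)=\sum_{i\in G}\big(w_i(t)y^{(i)}-b_i(t)\big).$$

We use the residual $h_t=h_{t,\{1,\dots,N\}}$, with $\overline h_t=\max_Gh_{t,G}$ and $\underline h_t=\min_Gh_{t,G}$.

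**Theorem 3.1** *For independent monotone sensors with central gain $\beta$, every such residual satisfies*

$$I(f_h)\le C\beta^{-2}\int_0^1H(t)\,dt .$$

*In particular, inverse-variance weights $w_i(t)$ and offsets $b_i(t)=w_i(t)E_tY^{(i)}$ give*

$$I(f_h)\le C\beta^{-2}I_V .$$

When some variance vanishes, all weight is placed on one such sensor. The order $\beta^{-2}$ is necessary. The single sensor $Y=\beta(X+Z)$, with $Z$ standard Gaussian, has $I_V=\beta^2$, while its least possible error is a positive constant.

**Proof:** Realize all inputs on one probability space by $Y^{(i)}(x)=Q_i(x,U_i)$, with $U_i$ independent and uniform. Each coordinate is nondecreasing in $x$, so Definition 2.2 applies. Let $\mu_i(x)=Q_i(x,\frac12)$.

Fix $x,R$, and evaluate $A_R$ at $Y(x)$. Given $\theta\le1$, put $x_t=t-\theta(t-x)/2$ and

$$g(t)=\sum_iw_i(t)\big(Y^{(i)}(x_t)-Y^{(i)}(x)\big),\qquad V^*(\theta)=\frac1R\int_K\Psi\Big(\frac{h_t(Y(x_t))}{\theta R}\Big)dt .$$

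We have $g(t)=h_t(Y(x_t))-h_t(Y(x))\ge0$. On $A_R$, inequality (2) therefore gives $\int_B\sqrt g\le3\int_K\sqrt{h_t(Y(x_t))_+}\,dt$. By (3), on $A_R$,

$$\int_B\sqrt g\ge9R\sqrt{\theta R}\quad\Longrightarrow\quad V^*(\theta)\ge1 .\tag{7}$$

Let $a_i=\int_Bw_i$, so that $\sum_ia_i=R/2$. Let $a=a_j$ be the largest of these, and put $k=R/a\ge2$. Define

$$\chi_i=\mathbf 1\{\tfrac14\le U_i\le\tfrac34\},\qquad F=\Big\{\sum_ia_i\chi_i<R/32\Big\}.$$

*Step 1: outside $F$.* For $t\in B$ we have $x_t-x\ge R/4$. Central gain and $\sum_iw_i\chi_i\le1$ give

$$\sqrt{g(t)}\ge\sqrt{\beta R/4}\,\sum_iw_i(t)\chi_i .$$

So (7) applies outside $F$ with $\theta=c\beta$, and $P(A_R\setminus F)\le T(c\beta)$.

*Step 2: decoupling $F$.* If $k\ge4$, split the indices into an initial segment $G_1$ and its complement $G_2$, each of total weight $\sum a_i\ge R/8$. The event $F$ implies $\sum_{i\in G_r}a_i\chi_i<R/32$ for both $r$. By (4), each of these two events has probability at most $e^{-k/128}$. Hence every variable $\xi\ge0$ that depends on the $U_i$ of only one part satisfies

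$$E[\xi;F]\le q\,E\xi,\qquad q=2e^{-k/128}.\tag{8}$$

If $k<4$, then $q>1$ and (8) holds for any split into consecutive parts.

*Step 3: inside $F$.* Take $\theta=c\beta k^{-4}$ with $c$ sufficiently small. Write $\lambda=\theta R$ and $\tau=T(\theta)$. We claim that

$$P(A_R\cap F)\le q(8k+2)\,T(\theta/2).\tag{9}$$

If $8k\tau\ge1$, this follows from $P(F)\le q$. Assume $8k\tau<1$.

The set $\{t\in B:w_j(t)\ge1/k\}$ has measure at least $a-R/(2k)=a/2$. Also $\int_B\phi(t,\lambda,\lambda)\,dt\le R\tau$. By Markov's inequality, the set

$$D=\{t\in B:\ w_j(t)\ge1/k,\ \ \phi(t,\lambda,\lambda)\le4k\tau\}$$

has measure at least $a/4$. Divide $D$ into four consecutive parts of equal measure, and choose $t_1$ in the first and $t_2$ in the third. Then $t_2-t_1\ge a/16$. Since $\lambda\le a/64$, the set $D'=D\cap[t_2+2\lambda,1]$ has measure at least $a/32$, and the points $t_r\pm\lambda$ lie in $[x,x+R]$.

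Put $s_r=b_j(t_r)/w_j(t_r)$. Taking $G=\{j\}$ in the definitions of $\overline h$ and $\underline h$, we see that each of the events

$$Y^{(j)}(t_r-\lambda)\ge s_r+k\lambda,\qquad Y^{(j)}(t_r+\lambda)\le s_r-k\lambda$$

has probability at most $4k\tau<1/2$. Consequently $\mu_j(t_2-\lambda)<s_2+k\lambda$ and $\mu_j(t_1+\lambda)>s_1-k\lambda$. The gain condition gives

$$s_2-s_1\ge\beta(a/16-2\lambda)-2k\lambda .$$

Define

$$L=\{Y^{(j)}(t_1-\lambda)\ge s_1+k\lambda\}\cup\{Y^{(j)}(t_2+\lambda)\le s_2-k\lambda\}.$$

This event depends only on $U_j$, and $P(L)\le8k\tau$. For $t\in D'$ we have $x_t\ge t_2+\lambda$, while $x\le t_1-\lambda$. Outside $L$, therefore,

$$Y^{(j)}(x_t)-Y^{(j)}(x)\ge\beta(a/16-2\lambda)-4k\lambda\ge\beta a/32 .$$

It follows that outside $L$,

$$\int_B\sqrt g\ge\frac a{32}\sqrt{\frac{\beta a}{32k}}=\frac{R\sqrt{\beta R}}{32^{3/2}k^2}\ge9R\sqrt{\theta R}.$$

By (7), $\mathbf 1_{A_R}\le\mathbf 1_L+V^*(\theta)$. Moreover,

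$$\Psi(h_t/\lambda)\le\Psi(2h_{t,G_1}/\lambda)+\Psi(2h_{t,G_2}/\lambda).$$

Apply (8) to $\mathbf 1_L$ and to each of these two terms, and use $h_{t,G_r}\le\overline h_t$. This gives $P(A_R\cap F)\le q\,[\,8k\tau+2T(\theta/2)\,]$, which proves (9).

*Step 4: summation.* Rounding $k$ up to an integer in (9) and adding Step 1, we get

$$P_x(A_R)\le C\sum_{n\ge1}ne^{-n/128}\,T(c\beta n^{-4}).$$

Lemma 2.1 proves the first assertion.

For the stated weights and offsets, the summands of $h_t(Y(t))$ are independent and centered, with total variance $\rho(t)$. Let $M=\max_G|h_{t,G}(Y(t))|$. It is at most twice the largest absolute partial sum, so Doob's inequality gives $EM^2\le16\rho(t)$. As in (1),

$$H(t)\le2E\int_0^\infty(2M-v)_+\,dv\le64\rho(t).\tag{10}$$

This proves the second assertion. $\square$

## 4 Sample-Based Fusers

Let $p=2$ and let all outputs lie in $[0,1]$. The distributions are now unknown, and we have $l\ge2$ independent copies of $(X,Y)$. The crossing risk is an unconditional expectation. It can therefore be estimated by its sample mean $\hat H(t)$, with no smoothing.

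At each grid point $t=0,\frac1l,\dots,\frac{l-1}l$, choose a rule that minimizes $\hat H(t)$, and use it on $[t,t+\frac1l)$.

- For $\hat f_P$, minimize $\hat H(t,S_i)$ over $i$, and use the resulting fuser $f_J$.
- For $\hat f_M$, minimize the crossing risk of Section 3.2 over probability vectors $w$ and offsets $0\le b_i\le w_i$, and use the resulting fuser $f_h$.

Neither procedure uses $m$ or $\beta$.

**Theorem 4.1** *Let $p=2$ and let the outputs lie in $[0,1]$. With expectations taken over the sample, the following hold.*

*(a) For a monotone system with group size $m$ and median gain $\beta$,*

$$E\,I(\hat f_P)\le C\kappa^2\Big(I(f_{LE})+\frac{\ln(2N)}l\Big).$$

*(b) For independent monotone sensors with central gain $\beta$,*

$$E\,I(\hat f_M)\le C\beta^{-2}\Big(I_V+\frac{N\ln l}l\Big).$$

*Training $\hat f_P$ takes $O(Nl^2)$ arithmetic operations. Training $\hat f_M$ takes $l$ linear programs of polynomial size. Either fuser can be evaluated in $O(Nl)$ operations.*

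**Proof:** Fix a grid point. The loss $(2W_t-|t-X|)_+$ lies in $[0,2]$. Since $e^{-s}\le1-s/2$ on $[0,1]$, each fixed rule satisfies

$$E\exp\big(\tfrac l2(H/2-\hat H)\big)\le1 .$$

For a class of $n$ rules, Jensen's inequality gives $E\max(H/2-\hat H)\le2\ln n/l$. The empirical minimizer thus has expected crossing risk at most

$$2\inf H+\frac{4\ln n}l .\tag{11}$$

For (a), take $n=N$. For (b), the loss is $2$-Lipschitz in the $\ell_1$ norm of $(w,b)$. The parameter set lies in an $\ell_1$ ball of radius $2$ in $\mathbb R^{2N}$, so it has a $1/l$-net of size at most $(5l)^{2N}$. Hence (11) holds with this $n$ and an additional term $6/l$.

Now move $t$ to $t'$, keeping the index $i$ or the pair $(w,b)$ fixed. The loss changes by at most $3|t-t'|$, unless $X$ lies between $t$ and $t'$. Thus the crossing risk is $5$-Lipschitz in $t$, and the bounds extend to all $t$ with an additional term $15/l$.

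In (a), $\inf H\le2\min_i\mathcal E(t,S_i)$ by (1). In (b), $\inf H\le64\rho(t)$ by (10). Apply Theorems 2.1 and 3.1 conditionally on the sample, and integrate over $t$.

For (a), each of the $Nl$ sample means takes $O(l)$ operations. For (b), the loss on each example is a maximum of $O(N^2)$ affine functions of $(w,b)$, so each minimization is a linear program. On each grid cell, the objective of Definition 2.1 has a closed form. It is concave in (a), with its maximum at the selected output clipped to the cell, and it is linear in (b). One pass over the cells finds the maximizer. $\square$

**Example 4.1:** The order $1/l$ cannot be improved. Let $l\ge5$. One of two sensors is exact. The other outputs an independent uniform variable with probability $1/l$, and $X$ otherwise. Both choices of the exact sensor give systems with $m=\beta=1$ and $I(f_{LE})=I_V=0$.

With probability at least $1/4$ the sample contains no fault, and its distribution is then the same in both systems. On a faulty test reading, $Y$ is uniform on the unit square, with $X=Y^{(1)}$ in one system and $X=Y^{(2)}$ in the other. For any training procedure, the two expected errors sum to at least

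$$\frac1{4l}\cdot\frac12\,E(U_1-U_2)^2=\frac1{48l},$$

where $U_1,U_2$ are independent and uniform. $\square$

The uniform distribution of $X$ can be relaxed in two ways. Suppose $X$ has a density on $[0,1]$ whose supremum is at most $\Lambda$ times its infimum. Comparing each expectation with its uniform counterpart shows that all the upper bounds hold with an extra factor $\Lambda^2$. Alternatively, let $X$ have any continuous, strictly increasing distribution function $\Phi$. Applying $\Phi$ to the input and the outputs preserves monotonicity, group size and median-unbiasedness. For median-unbiased monotone sensors, Theorem 2.1 therefore holds with the percentile cost $|\Phi(x)-\Phi(y)|^p$.

## 5 Conclusions

The lower envelope is in general unattainable, even for two independent unbiased Gaussian sensors. For monotone sensors of a uniform scalar feature, the worst-case loss in $L_p$ error is of order $\min\{N,\,pm+1/\beta\}$ for $p\ge2$, and one explicit fuser achieves it. Under independence and central gain, the same construction attains the inverse-variance error within a factor of order $\beta^{-2}$. For bounded outputs and quadratic cost, both fusers can be trained in polynomial time. The best numerical constants, the optimal dependence of the sample terms on $N$, and the case of vector features remain open.
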